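# What a Hot Start Is Worth: Worst-Case Solve Counts for Quadratic Programs with Few Active-Set Changes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Real-time quadratic programming (QP) solvers restart from the active set and factorization of the previous problem. We ask what this guarantees when $k$ of the $m$ constraints change status, with no knowledge of which ones or of how far the solution moves. We count KKT solves in exact arithmetic and do not charge for other computations. We consider strictly convex QPs with linearly independent constraints, which include every proximal subproblem of ProxQP. Let $L$ be a logarithm of size, conditioning and accuracy. First, a deterministic method whose auxiliary work consists of convex programs needs $O(m^{1/3}(kL)^{4/3}\log m)$ solves, against $O(\sqrt m\,L)$ for a cold start. Second, randomized methods that enumerate $k$-subsets need no new factorization. In expectation they use $O(kL)$ solves, or $O(k^2\log m)$ for the exact solution whatever the conditioning. The exact bound also covers nondegenerate linear programs. Third, every deterministic method that accesses the constraint matrix only through diagonally weighted KKT solves and products needs $\Omega(m^{1/4})$ of them, already for $k=2$ and $L=O(\log m)$.**

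***Index Terms*—Quadratic programming, Hot-starting, Oracle complexity**

## I. Introduction

Controllers based on optimization solve long sequences of problems

$$\min_{x\in\mathbb R^n}\ \tfrac12x^\top Hx+g^\top x\quad\text{s.t.}\quad Cx\leqslant u,\tag{QP}$$

where $H\succeq0$ and $C\in\mathbb R^{m\times n}$ stay fixed while $g$ and $u$ vary. Solvers such as ProxQP [1] and qpOASES [2] *hot-start*: they keep the previous active set and its factorized KKT matrix. The ability to do so is a main argument of [1] for preferring augmented Lagrangian methods to interior-point methods.

The hope is that the work depends on the number $k$ of constraints that change status. However, a solver may move many constraints before finding the few that matter, and one change can alter every slack and multiplier by orders of magnitude. To our knowledge, for small $k$ no general bound with logarithmic dependence on conditioning improves on the $O(\sqrt m\,L)$ solves of a cold start [3].

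This work makes three contributions.

- ↪ For small $k$, a hot start lowers the exponent of $m$ from $1/2$ to $1/3$, deterministically (Theorem 1). Constraints may both enter and leave, and no estimate of the solution is used.
- ↪ With randomization, the stored factorization suffices and the dependence on $m$ is logarithmic (Theorems 2 and 3).
- ↪ Without randomization, a power of $m$ is unavoidable, even if the solver refactorizes at every step (Theorem 4).

TABLE I: Solve counts for $k$ active-set changes.

| Method | Solves | New factorizations | Other work |
|---|---|---|---|
| Cold start [3] | $O(\sqrt m\,L)$ | $O(\sqrt m\,L)$ | vector operations |
| Theorem 1 | $O(m^{1/3}(kL)^{4/3}\log m)$ | $O(kL\log m)$ | convex programs |
| Theorem 2, randomized | $O(kL)$ | none | enumeration |
| Theorem 3, randomized, exact | $O(k^2\log m)$ | none | enumeration |
| Any deterministic method, $k=2$ | $\Omega(m^{1/4})$ | unrestricted | unrestricted |

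These are bounds on solve counts, not on running time. Section II sets up the problem, Section III presents the algorithms, and Section IV discusses earlier work. Section V states the lower bound. The two longest proofs are in the appendices.

## II. Background

### A. Notation and cost model

Norms are Euclidean or spectral unless indicated, $\circ$ is the entrywise product, and $m\geqslant2$. The solver knows $H,g,u$ and a set $J$ of constraints. It holds a factorization of the nonsingular matrix

$$K_J=\begin{bmatrix}H&C_J^\top\\C_J&0\end{bmatrix}.$$

It may also factorize nonsingular matrices

$$\begin{bmatrix}H+R&C^\top\\C&-\Sigma\end{bmatrix},\qquad R,\Sigma\succeq0\ \text{diagonal},\tag{1}$$

possibly with some constraints deleted. A *solve* is one linear system solved with a stored factorization, together with one product by $C$ and one by $C^\top$. The solver has no other access to $C$. All computations, including auxiliary optimization and sampling, are exact.

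### B. Optimality conditions around the old active set

Let $s=u-Cx$ and let $z$ be the multiplier. Define

$$(p_i,w_i)=(s_i,z_i)\ \text{ for } i\in J,\qquad (p_i,w_i)=(z_i,s_i)\ \text{ for } i\notin J.$$

Given $p$, the equations $Hx+g+C^\top z=0$ and $C_Jx=u_J-p_J$ determine $x$ and $w$ by one solve with $K_J$. Write $x=Xp+x_0$ and $w(p)=Mp+q$. The KKT conditions become the linear complementarity problem [4]

$$p\geqslant0,\qquad w(p)\geqslant0,\qquad p^\top w(p)=0.\tag{LCP}$$

The support of a solution $p^\star$ consists of the constraints of $J$ that become slack and the other constraints that acquire a positive multiplier. We say that there are *at most $k$ changes* if this support has size at most $k$, with $k\geqslant1$.

**Lemma 1.** *Let $\Theta$ be diagonal, with entries $-1$ on $J$ and $1$ elsewhere.*

1. *$Q(p)\overset{\text{def}}{=}p^\top Mp=(Xp)^\top HXp$, and $M^\top=\Theta M\Theta$.*
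2. *A product by $M$, $M^\top$ or $X^\top$ costs one solve with $K_J$.*
3. *For diagonal $D\succ0$, a system with $M+D$ or its transpose costs one solve, after one factorization.*

*Proof.* Set $g=0$ and $u=0$. Any two inputs $p,p'$ give $z^\top s'=x^\top Hx'=z'^\top s$. Taking $p=p'$ yields the formula for $Q$. Rearranging the outer equality yields $p^\top\Theta Mp'=p'^\top\Theta Mp$.

Let the superscript $h$ mark the response to $g=h$, $u=0$, $p=0$. Then $h^\top Xp=(z^h)^\top s-z^\top s^h=-p^\top\Theta w^h$, which gives $X^\top h$.

For the last claim, use (1) with $R=0$, $\Sigma_{ii}=1/D_{ii}$ on $J$, and $\Sigma_{ii}=D_{ii}$ elsewhere. □

For $w=w(p)$ and $w'=w(p')$, we repeatedly use

$$p^\top w+p'^\top w'=p^\top w'+p'^\top w+Q(p-p').\tag{2}$$

### C. Assumption and stopping test

**Assumption 1.** *The quadratic form $Q$ is positive definite.*

The solution $p^\star$ then exists and is unique [4]. Assumption 1 holds if $H\succ0$ and $C$ has full row rank, because $Q(p)=0$ forces $x=0$, $s=0$ and $z=0$ in the homogeneous system. In particular, it holds for each ProxQP subproblem with $\rho,\mu>0$ and center $(\bar x,\bar z)$:

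$$\min_{x,t}\ \tfrac12x^\top Hx+g^\top x+\tfrac\rho2\|x-\bar x\|^2+\tfrac12\|t\|^2\quad\text{s.t.}\quad Cx-\sqrt\mu\,t\leqslant u-\mu\bar z.$$

This is true even if (QP) is infeasible. In that use, $k$ counts the changes of the subproblem.

For approximate solutions, we rescale using known bounds so that

$$\|M\|\leqslant1,\qquad\|q\|\leqslant1,\qquad Q(p)\geqslant\|p\|^2/\kappa.\tag{3}$$

Then $\|p^\star\|\leqslant\kappa$. For $\epsilon\in(0,1)$, put $L=\ln(2m\kappa/\epsilon)$. The next error bound is standard.

**Lemma 2.** *Let $r(p)=\min(p,w(p)/2)$. Then $\|p-p^\star\|\leqslant3\kappa\|r(p)\|$ and $\|r(p)\|\leqslant\frac32\|p-p^\star\|$.*

*Proof.* Put $\Delta=p-p^\star$. The vectors $p-r$ and $w-2r$ are nonnegative and complementary, so $(\Delta-r)^\top(M\Delta-2r)\leqslant0$. Hence $Q(\Delta)\leqslant3\|\Delta\|\|r\|$. The second bound follows from $r(p^\star)=0$. □

An error of at most $\epsilon$ is therefore certified by

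$$\|r(p)\|\leqslant\eta\overset{\text{def}}{=}\epsilon/(3\kappa).\tag{4}$$

## III. Hot-started algorithms

### A. A deterministic algorithm

Suppose we relax a few inequalities $w_i\geqslant0$ and solve the resulting problem. Either we obtain $p^\star$, or we relaxed an index in its support. This allows Clarkson's reweighting [5]. The new ingredient is that the freedom to relax a small weighted fraction of the inequalities makes the problem cheaper to solve.

Fix weights $\omega_i\geqslant1$ with sum $\Omega$. Call $p$ *$\nu$-centered for $q$* if $p>0$ and $w=Mp+q$ satisfies

$$p\circ w\geqslant\nu\omega,\qquad p^\top w\leqslant5\nu\Omega.$$

**Lemma 3** (One phase with shifts)**.** *There is an absolute constant $c_0\geqslant1$ with the following property. Let $M+M^\top\succeq0$, $\nu>0$ and $\beta\geqslant2$. From a $\nu$-centered point for $q$, one can compute a shift $d\geqslant0$ and a $\frac9{16}\nu$-centered point for $q+d$, with*

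$$\sum_{i:\,d_i>0}\omega_i\leqslant c_0\Omega/\beta.$$

*This takes $O((\Omega\beta)^{1/3})$ systems with a single matrix $M+D$ or its transpose, where $D\succ0$ is diagonal, and as many explicit convex programs.*

*Proof.* See Appendix A. □

To obtain a starting point, add a variable $p_0$ and use the bordered problem

$$w=Mp+q+p_0\mathbf 1,\qquad w_0=3m\kappa-\mathbf 1^\top p.\tag{5}$$

Its quadratic form is still $Q(p)$, and $(p^\star,0)$ solves it. By a Schur complement, its linear systems cost $O(1)$ solves each.

Let $\nu_0=\kappa(2m\kappa+1)$. Let $P=O(L)$ be the least integer with $15m\nu_0(9/16)^P\leqslant\epsilon^2/(25\kappa^3)$.

> **Algorithm 1.** Set $\pi=\mathbf 1\in\mathbb R^m$ and repeat:
>
> 1. Set $\omega_0=m$ and $\omega_i=1+m\pi_i/\mathbf 1^\top\pi$ for $i\geqslant1$.
> 2. Start (5) at $p_0=4m\kappa+2$ and $p_i=\kappa\omega_i$ for $i\geqslant1$.
> 3. Apply Lemma 3 $P$ times with $\beta=9c_0kP$. Let $d$ be the accumulated shift.
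> 4. Return $p$ if it satisfies (4). Otherwise, double $\pi_i$ for each $i\geqslant1$ with $d_i>0$, and discard the shift.

**Theorem 1.** *Under* (3)*, if there are at most $k$ changes, Algorithm 1 returns $p$ with $\|p-p^\star\|\leqslant\epsilon$ after $O(m^{1/3}(kL)^{4/3}\log m)$ solves and $O(kL\log m)$ factorizations. The same bounds can be achieved without knowing $k$.*

*Proof.* We have $\Omega=3m$. At the start, $\mathbf 1^\top p=2m\kappa$, so $w_0=m\kappa$ and $w_i\in[p_0/2,3p_0/2]$ for $i\geqslant1$. The starting point is thus $\nu_0$-centered.

After Step 3, the bordered vectors satisfy $p\geqslant0$, $w+d\geqslant0$ and $p^\top w\leqslant p^\top(w+d)\leqslant\epsilon^2/(25\kappa^3)$. Applying (2) to (5) gives

$$Q(p-p^\star)\leqslant\frac{\epsilon^2}{25\kappa^3}+d^\top p^\star.$$

If $d$ vanishes on the support of $p^\star$, then $\|p-p^\star\|\leqslant\epsilon/(5\kappa)$, and (4) holds by Lemma 2. Each unsuccessful round therefore doubles a weight on that support.

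The shifted indices have total $\omega$-weight at most $3mc_0P/\beta=m/(3k)$. They carry at most a fraction $1/(3k)$ of $\pi$. After $t$ unsuccessful rounds,

$$2^{t/k}\leqslant\mathbf 1^\top\pi\leqslant m\,e^{t/(3k)},$$

so $t\leqslant3k\ln m$. Each round uses $P$ factorizations and $O(P(mkP)^{1/3})$ solves.

If $k$ is unknown, double a guess whenever this round limit is exceeded. The costs form a geometric sum. □

Up to factors of $L$, this improves on a cold start when $k\ll m^{1/8}$.

### B. Two tools for randomized algorithms

The next algorithms eliminate candidate solutions using (2). Solves at $p'$ reveal both cross terms as functions of $p$, but not $Q(p-p')$. A constant-factor estimate of that term turns out to be enough.

**Lemma 4** (Sketch)**.** *With $O(k\log m)$ solves with $K_J$, one can construct a positive semidefinite form $\widetilde Q$ such that, with probability at least $15/16$,*

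$$\tfrac34Q(p)\leqslant\widetilde Q(p)\leqslant Q(p)\quad\text{whenever }|\operatorname{supp}p|\leqslant2k.\tag{6}$$

*Proof.* Draw independent $h_1,\dots,h_N\sim\mathcal N(0,H)$, compute each $X^\top h_j$, and set

$$\widetilde Q(p)=\left(\tfrac{14}{15}\right)^2\frac1N\sum_j(h_j^\top Xp)^2,$$

rescaled along with $Q$ if necessary. The singular values of an $N\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ [6, Theorem II.13].

Apply this to the images under $H^{1/2}X$ of the at most $m^{2k}$ relevant coordinate subspaces. Take $t^2=2\ln(32m^{2k})$ and $N=\lceil196(\sqrt{2k}+t)^2\rceil$. A union bound and $(13/15)^2>3/4$ give (6). □

**Lemma 5** (Elimination)**.** *Give a set of candidates a finite measure. In each round, draw a remaining candidate according to this measure. The drawn candidate either stops the process or removes some candidates. Suppose that:*

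1. *of any two non-stopping candidates, possibly equal, one removes the other;*
2. *a fraction $\gamma>0$ of the initial measure is never removed.*

*Then the process outlasts $t$ rounds with probability at most $2^{-t}/\gamma$.*

*Proof.* Count stopping as removing everything. By symmetry between two independent draws, each round removes at least half of the remaining measure in expectation. Apply Markov's inequality. □

### C. A solve count linear in the number of changes

Set $\delta=\eta^4/(1000\kappa^3)$. For each $k$-subset $S$, take as candidates the vectors $p\geqslant0$ supported on $S$ with $\|p\|\leqslant2\kappa$. Give each such set its $k$-dimensional Lebesgue measure.

> **Algorithm 2.** Construct $\widetilde Q$ and repeat:
>
> 1. Draw a remaining candidate $p'$. Compute $w'=w(p')$ and $M^\top p'$. Return $p'$ if it satisfies (4).
> 2. Compute $p''=p'-r(p')$ and $w''=w(p'')$.
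> 3. Keep the candidates $p$ satisfying
>
> $$p'^\top w(p)\geqslant-\delta,\tag{7a}$$
> $$p^\top w'+p'^\top w(p)-p'^\top w'+\widetilde Q(p-p')\leqslant\delta,\tag{7b}$$
> $$w''^\top(p-p'')\leqslant\delta.\tag{7c}$$

A round costs three solves, after which (7) is an explicit system of convex inequalities. Cut (7c) is the separating hyperplane used in projection methods [7].

**Theorem 2.** *Under* (3)*, if there are at most $k$ changes, Algorithm 2 with restarts returns $p$ with $\|p-p^\star\|\leqslant\epsilon$ after an expected $O(kL)$ solves, all with $K_J$. It need not know $k$.*

*Proof.* Assume (6). We check the two conditions of Lemma 5.

Suppose that two non-stopping candidates $p,p'$ keep each other, and write $Q=Q(p-p')$. By (2) and (7b), both $p^\top w(p)$ and $p'^\top w'$ are at most $\delta+Q/4$. By (2) and (7a), their sum is at least $Q-2\delta$. Hence $Q\leqslant8\delta$ and $\|p-p'\|\leqslant\sqrt{8\kappa\delta}$.

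Let $r=r(p')$. Coordinatewise, $w'_ir_i\geqslant2r_i^2$. Thus $w''^\top r=(w'-Mr)^\top r\geqslant\|r\|^2>\eta^2$. Also $\|w'\|\leqslant3\kappa$ and $p''=[p'-w'/2]_+$, so $\|w''\|\leqslant5\kappa$. Therefore

$$w''^\top(p-p'')>\eta^2-5\kappa\sqrt{8\kappa\delta}>\delta,$$

which contradicts (7c).

Next fix a $k$-subset $S^\star\supseteq\operatorname{supp}p^\star$. Let $p=p^\star+\Delta$, with $\Delta\geqslant0$ supported on $S^\star$ and $\|\Delta\|\leqslant\delta/(5\kappa)$. This candidate satisfies every cut:

- In (7a), $p'^\top w(p)\geqslant-2\kappa\|\Delta\|$.
- The left side of (7b) is at most $p^\top w(p)\leqslant4\kappa\|\Delta\|$.
- In (7c), monotonicity and $p''\geqslant0$ give $w''^\top(p^\star-p'')\leqslant0$, and $w''^\top\Delta\leqslant\delta$.

Thus $\gamma\geqslant m^{-k}(\delta/(10\kappa^2))^k$. An attempt limited to $O(kL)$ rounds succeeds with probability at least $7/8$, allowing for failure of the sketch.

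Run independent attempts with guesses $1,2,4,\dots$ for $k$, capped at $m$. Every output is certified by (4). Budgets at most double, and attempts with a sufficient guess fail with probability at most $1/8$. The expected cost is $O(kL)$. □

### D. Exact solutions, independently of conditioning

The candidates are now the $k$-subsets themselves, with counting measure. For such a set $T$, define

$$Q_T(p)=\min_{\operatorname{supp}y\subseteq T}Q(p-y),$$

and define $\widetilde Q_T$ from $\widetilde Q$ in the same way. Reading the columns of $M$ indexed by $T$ costs $k$ solves and, by Lemma 1, also reveals the corresponding rows. These determine

$$Q(p)-Q_T(p)=\max_{\operatorname{supp}y\subseteq T}\left\{y^\top(M+M^\top)p-Q(y)\right\}.$$

We therefore know the convex function $G_T(p)=q^\top p+Q(p)-Q_T(p)+\widetilde Q_T(p)$.

> **Algorithm 3.** Construct $\widetilde Q$ and repeat:
>
> 1. Draw a remaining set $T$ and read its columns.
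> 2. Solve (LCP) restricted to $T$, and extend the solution $\bar p$ by zero. Return $\bar p$ if $w(\bar p)\geqslant0$.
> 3. Keep $S$ if and only if both conditions hold:
>    - (a) $w_i(\bar p)<0$ for some $i\in S$;
>    - (b) some $p\geqslant0$ supported on $S$ has $w(p)_T\geqslant0$ and $G_T(p)\leqslant0$.

**Theorem 3.** *Under Assumption 1, if there are at most $k$ changes, Algorithm 3 with restarts returns $p^\star$ exactly after an expected $O(k^2\log m)$ solves, all with $K_J$. It needs neither $k$ nor any bound on the data.*

*Proof.* Assume (6). For $k$-sparse $p$,

$$p^\top w(p)-\tfrac14Q_T(p)\leqslant G_T(p)\leqslant p^\top w(p).\tag{8}$$

A set $S^\star\supseteq\operatorname{supp}p^\star$ satisfies (b) with $p=p^\star$. If $\bar p\neq p^\star$, then (2) gives $w(\bar p)^\top p^\star\leqslant-Q(\bar p-p^\star)<0$, so $S^\star$ also satisfies (a). Hence $\gamma\geqslant m^{-k}$.

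Suppose that non-stopping sets $S$ and $T$ keep each other, with witnesses $p$ on $S$ and $p'$ on $T$. Both cross terms in (2) are nonnegative. With (8), this gives

$$Q(p-p')\leqslant p^\top w(p)+p'^\top w(p')\leqslant\tfrac14Q_T(p)+\tfrac14Q_S(p')\leqslant\tfrac12Q(p-p').$$

Thus $p=p'$. This vector is supported on $T$, is complementary, and has $w(p)\geqslant0$ on $S\cup T$. It is therefore the unique restricted solution $\bar p$ for $T$, contradicting (a).

By Lemma 5, $\lceil k\log_2m\rceil+4$ rounds succeed with overall probability at least $7/8$. Restart as in Theorem 2. The budgets now grow by a factor of at most four, so the expected cost is $O(k^2\log m)$. □

**Corollary 1.** *The bound of Theorem 3 also holds without Assumption 1 if* (LCP) *has a unique solution and $p^\star+w(p^\star)>0$. In particular, $H=0$ is allowed.*

*Proof.* Let $S=\operatorname{supp}p^\star$. A nonzero null vector of $M_{SS}$ would generate other solutions, so $M_{SS}$ is nonsingular. For all small $\theta>0$, the problem with matrix $M+\theta I$ therefore has a solution with support $S$, tending to $p^\star$.

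Run Algorithm 3 on this problem with the sketch $\widetilde Q+\theta\|\cdot\|^2$. The solves do not depend on $\theta$. Each of the finitely many possible tests is a semialgebraic condition on $\theta$, so its outcome is constant for small $\theta$. Use these limiting outcomes and return the limit of the resulting solution. □

**Remark 1.** Suppose a predictor supplies a list $\mathcal F$ of $k$-subsets, one of which contains the support. The same proofs give expected counts of $O(\log|\mathcal F|+k\log(2\kappa/\epsilon))$ and $O(k\log(2|\mathcal F|))$. Only $\mathcal F$ is enumerated.

## IV. Related work

### A. Active-set methods

Parametric methods [2] pay for every breakpoint between the old and new problems, which is not bounded by the net number of changes. Arnström and Axehill [8] certify iteration counts offline for a given parametric family. Schmelzer and Stoll [9] analyze a warm start with unchanged support, and report empirically that the work tracks the support drift. Clarkson's algorithm [5] needs small bases for the sampled subproblems as well as for the full problem. Here only the final solution is assumed sparse, and Lemma 3 replaces his sampling step.

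### B. Penalization methods

Warm-start bounds for interior-point methods depend on the size of the perturbation and on conditioning [10]. Lee and Sidford [11] replace $\sqrt m$ by the square root of the rank for linear programs, up to logarithms. The exponent $1/3$ is known for approximate maximum flow [12] and for quadratic problems with M-matrices [13]. The idea of modifying an instance to speed up an interior-point method is due to Mądry [14]. Appendix A charges unsuccessful queries to progress in learning a matrix, as do Karmarkar, O'Carroll and Sidford [15].

### C. Query complexity

The closest predecessor of Theorem 3 is the randomized elimination of supports by Maiti et al. [16]. They find all equilibria of an $N\times N$ zero-sum game, when these involve at most $k$ strategies per player, from $O(Nk^5\operatorname{polylog}N)$ entries. For a unique equilibrium, Corollary 1 applied to the game's linear program reads $O(Nk^2\log N)$ entries in expectation, since no sketch is needed when $H=0$. For QPs, we estimate the unknown curvature by a Hessian sketch, as in [17].

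Braverman et al. [18] show that positive definite linear systems of size $k$ need nearly $k$ matrix-vector products, which is the natural benchmark for Theorem 2. Our lower bound hides rank-one terms from past answers, a device used for matrix-vector queries by Kornowski and Shamir [19].

## V. Limits of deterministic solvers

Let $\theta=1/20$ and $A\in\mathbb R^{N\times N}$. Consider

$$\min_{x,t}\ \mathbf 1^\top x+\tfrac\theta2\|x\|^2+\tfrac12\|t\|^2\quad\text{s.t.}\quad x\geqslant0,\quad Ax+\sqrt\theta\,t\geqslant\mathbf 1.\tag{9}$$

Here $m=2N$. Let $J$ consist of the bounds $x\geqslant0$. This is the optimal active set when the last right-hand side is $-\mathbf 1$. Writing $y$ for the multipliers of the other constraints,

$$p=\begin{bmatrix}x\\y\end{bmatrix},\qquad M=\begin{bmatrix}\theta I&-A^\top\\A&\theta I\end{bmatrix},\qquad q=\begin{bmatrix}\mathbf 1\\-\mathbf 1\end{bmatrix}.$$

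**Theorem 4.** *Let $N$ be sufficiently large. For every deterministic algorithm in the model of Section II-A that uses at most $N^{1/4}/10$ solves, there is an $A$ with $\|A\|\leqslant N^4$ such that* (9) *has exactly two changes and the output is at distance more than $1/2$ from $p^\star$.*

*Proof.* See Appendix B. □

These instances satisfy Assumption 1 with $\kappa=O(N^4)$. Algorithm 3 solves them exactly with an expected $O(\log m)$ solves, so randomization gives an exponential saving. The theorem does not cover methods that inspect $C$ directly, for example through its row norms.

## VI. Conclusion

A nearly correct active set has a provable worst-case value. Under Assumption 1, for fixed $k\geqslant2$ and sufficiently large polynomial bounds on $\kappa$ and $1/\epsilon$, the deterministic solve count lies between $m^{1/4}$ and $m^{1/3}$ up to logarithms. The randomized count is $O(\log m)$ and needs no refactorization. We have not closed the deterministic gap, and we do not know whether the randomized bounds can be attained without enumeration.

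## Appendix A: Proof of Lemma 3

We solve convex programs over shrinking sets, each enforcing only a known part of the equation $w=Mp+q$. Their residuals are mutually orthogonal, so averaging nearly cancels them. All implied constants are absolute.

**Scaling.** Let $D=\operatorname{diag}(w_i/p_i)$. Replace $p$, $w$ and $M$ by $D^{1/2}p/\sqrt\nu$, $D^{-1/2}w/\sqrt\nu$ and $D^{-1/2}MD^{-1/2}$. The current pair becomes $(v,v)$, with $v_i^2\geqslant\omega_i\geqslant1$ and $\|v\|^2\leqslant5\Omega$. Put

$$U=(\Omega\beta)^{1/3},\qquad B=\Omega/U,\qquad\sigma=U/\beta.$$

Then $\sigma\beta=B/\sigma=U$, $B^2/\sigma=\Omega$ and $\beta B=U^2$.

Write $p=v+a$, $w=v+b$ and $\xi=(a,b)$, without yet requiring $b=Ma$. With $G=(\sigma I+M)^{-1}$, define

$$r(\xi)=G(b-Ma)=Gb-(I-\sigma G)a,\qquad\Phi(\xi)=Q\big(G(\sigma a+b)\big).$$

In this appendix, $r$ denotes this residual. Monotonicity gives $\|\sigma G\|\leqslant1$ and $\|I-\sigma G\|\leqslant1$.

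The corrected pair $(a^+,b^+)=(a+r,b-\sigma r)$ satisfies $b^+=Ma^+$ and $\sigma a^++b^+=\sigma a+b$. Hence

$$0\leqslant\Phi(\xi)=a^{+\top}b^+\leqslant\frac{\|\sigma a+b\|^2}{4\sigma}\leqslant\frac{\sigma\|a\|^2+\|b\|^2/\sigma}{2}.\tag{10}$$

**Nested sets.** We maintain growing subspaces $Y_t$ and $Z_t$, initially zero. Let $\Phi_t(\xi)=\Phi(\xi)-\min_{\zeta\in Z_t}\Phi(\xi-\zeta)$. These forms are positive semidefinite, increase with $t$, and are at most $\Phi$. Define $\mathcal K_t$ as the convex set of $(\xi,d)$ satisfying

$$d\geqslant0,\qquad\tfrac14v\leqslant p\leqslant\beta v,\qquad(p-\tfrac14v)\circ(w+d-\tfrac14v)\geqslant\tfrac9{16}\omega,\tag{11a}$$

$$\|v\|^2+v^\top(a+b)+\beta v^\top d+\Phi_t(\xi)\leqslant2\Omega,\tag{11b}$$

$$r(\xi)\perp Y_t.\tag{11c}$$

Since $MG=I-\sigma G$, an explicit description costs $O(1)$ products with $G$ or $G^\top$ per basis vector.

These sets are nonempty. For small $\lambda>0$, the variational inequality for the continuous map $p\mapsto v+M(p-v)-\omega/p$ has a solution $p^c$ on the box $[\lambda\mathbf 1,\beta v]$. No lower bound is active, because the corresponding component of the map is negative there. With $w^c=v+M(p^c-v)$, we obtain $d^c\geqslant0$ such that $p^c\circ(w^c+d^c)=\omega$, and $d^c$ vanishes wherever $p^c_i<\beta v_i$.

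The left side of (11b) is at most $\Omega$ at $(p^c,w^c,d^c)$ and at most $5\Omega$ at $(v,v,0)$. Their combination with coefficients $3/4$ and $1/4$ lies in every $\mathcal K_t$.

Rewriting (11b) gives

$$v^\top p+v^\top(w+d)+(\beta-1)v^\top d+\Phi_t(\xi)\leqslant7\Omega.$$

All four terms are nonnegative. Thus $\mathcal K_t$ is compact, and on it

$$v^\top d\leqslant14\Omega/\beta,\quad\|p\|^2\leqslant7\beta\Omega,\quad\|a\|^2\leqslant10\beta\Omega,\quad\|b\|_1\leqslant12\Omega,\quad\Phi_t\leqslant7\Omega.\tag{12}$$

**Iteration.** Let $\psi(s)=s^2/2$ for $|s|\leqslant B$, and $\psi(s)=B|s|-B^2/2$ otherwise. Maintain a set $E_t$ of indices with signs $\varsigma_i$, initially empty, and a vector $\Gamma$, initially zero. Iteration $t$ proceeds as follows.

1. Find a minimizer $(\xi_t,d_t)$ over $\mathcal K_t$ of
$$\Psi_t(\xi)=\frac\sigma2\|a\|^2+\frac1\sigma\sum_{i\notin E_t}\psi(b_i)+\frac1\sigma\sum_{i\in E_t}\left(B\varsigma_ib_i-\frac{B^2}2\right).$$
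Let $\ell_t$ be the minimum and $r_t=r(\xi_t)$.
2. Form $E_{t+1}$ by adding every $i\notin E_t$ with $|b_{t,i}|>B$, with $\varsigma_i=\operatorname{sign}b_{t,i}$. Call the iteration *quiet* if $t\geqslant2$ and nothing is added.
3. If the iteration is quiet and $\|r_t\|\leqslant U$, *accept* it and add $r_t$ to $\Gamma$.
4. Enlarge $Y_t$ by $r_t$, by $Ge_i$ for $i\in E_{t+1}$, and by each coordinate vector $e_i$ with $|\Gamma_i|>U$.
5. Enlarge $Z_t$ by $\xi_t$ and by $(0,e_i)$ for $i\in E_{t+1}$.

Stop after $T=\lceil U/\tau\rceil$ acceptances, where $\tau\in(0,1)$ is a small absolute constant.

**Counting solves.** Step 2 replaces terms of $\Psi_t$ by their tangents at $\xi_t$. The value and gradient there do not change. Since $\mathcal K_{t+1}\subseteq\mathcal K_t$, first-order optimality shows that $\ell_{t+1}-\ell_t$ is at least the Bregman divergence of $\Psi_{t+1}$ between $\xi_{t+1}$ and $\xi_t$. In particular, the minima are nondecreasing. By (12),

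$$0\leqslant\ell_t=\Psi_{t+1}(\xi_t)\leqslant17U\Omega-|E_{t+1}|\,\Omega/2,$$

so $|E_{t+1}|\leqslant34U$.

Consider a quiet iteration. Let $\Delta a=a_t-a_{t-1}$, and let $\Delta b$ be $b_t-b_{t-1}$ with the entries in $E_t$ set to zero. The vector $r_t$ is orthogonal to $r_{t-1}$ and to $Ge_i$ for $i\in E_t$. Hence

$$\|r_t\|^2=r_t^\top\big(G\Delta b-(I-\sigma G)\Delta a\big).$$

Outside $E_t$, both iterates lie in the quadratic region of $\psi$. It follows that

$$\sigma\|r_t\|^2\leqslant2\left(\sigma\|\Delta a\|^2+\|\Delta b\|^2/\sigma\right)\leqslant4(\ell_t-\ell_{t-1}).$$

Summing gives

$$\sum_{t\text{ quiet}}\|r_t\|^2\leqslant68\beta\Omega=68U^3.\tag{13}$$

At most $68U$ quiet iterations are therefore rejected. The residuals are mutually orthogonal, so $\|\Gamma\|^2\leqslant68U^3$. A coordinate of $\Gamma$ stops changing once its magnitude exceeds $U$. There are at most $68U$ such coordinates, and $\|\Gamma\|_\infty\leqslant2U$. The number of iterations and both subspace dimensions are thus $O(U)$.

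**Output.** Let bars denote averages over accepted iterations. Then

$$\|\bar r\|_\infty\leqslant2\tau,\qquad\|\sigma\bar r\|^2\leqslant68\tau^2\Omega/\beta.\tag{14}$$

Set $p^+=\bar p+\bar r$ and $w^+=\bar w-\sigma\bar r$. This pair satisfies the affine equation exactly. Let $f=\bar d+\sigma|\bar r|$, with the absolute value taken entrywise. Define $d_i^+=f_i$ if $f_i>v_i/4$, and $d_i^+=0$ otherwise.

For $\tau\leqslant1/8$, we have $p^+\geqslant\bar p-v/4$ and $w^++d^+\geqslant\bar w+\bar d-v/4$. By convexity of (11a), both vectors are positive and

$$p^+\circ(w^++d^+)\geqslant\tfrac9{16}\omega.$$

A shifted index has $\bar d_i>v_i/8$ or $\sigma|\bar r_i|>v_i/8$. By (12) and (14),

$$\sum_{i:\,d_i^+>0}\omega_i\leqslant8v^\top\bar d+64\|\sigma\bar r\|^2=O(\Omega/\beta).$$

It remains to bound the gap. Write $\Phi(\xi)=\|F\xi\|^2$ and $F\xi_t=y_t+y_t^\perp$, where $y_t$ is the projection onto $FZ_t$. Then $\|y_t\|^2=\Phi_t(\xi_t)\leqslant7\Omega$, and the $y_t^\perp$ are mutually orthogonal.

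At a quiet iteration, deleting the entries of $b_t$ in $E_t$ does not change $y_t^\perp$, and leaves a vector of squared norm at most $12B\Omega$. By (10) and (12), $\|y_t^\perp\|^2\leqslant11U\Omega$. The average of these vectors has squared norm at most $11\tau\Omega$. Therefore

$$\Phi(\bar\xi)\leqslant\frac1T\sum_{t\text{ accepted}}\Phi_t(\xi_t)+O(\sqrt\tau\,\Omega).$$

Now

$$p^{+\top}w^+=\|v\|^2+v^\top(\bar a+\bar b)+\Phi(\bar\xi)+(1-\sigma)v^\top\bar r,$$

and the last term is $O(\tau\Omega)$ by (14). Using $p^+\leqslant(\beta+2\tau)v$ and $\|p^+\|=O(\sqrt{\beta\Omega})$, we also get

$$p^{+\top}d^+\leqslant p^{+\top}\bar d+\|p^+\|\,\|\sigma\bar r\|\leqslant\beta v^\top\bar d+O(\tau\Omega).$$

Averaging (11b) yields $p^{+\top}(w^++d^+)\leqslant(2+O(\sqrt\tau))\Omega$. For small enough $\tau$, this is at most $5\cdot\frac9{16}\Omega$. Undoing the scaling completes the proof. □

## Appendix B: Proof of Theorem 4

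**Queries.** In any allowed system for (9), eliminate $t$ and the bound multipliers. What remains has the form

$$x=x_0+W_1A^\top y,\qquad y=y_0-W_2Ax,\tag{15}$$

with known $x_0,y_0$ and known diagonal $W_1,W_2\succeq0$. It has a unique solution. We answer with $(x,y,Ax,A^\top y)$. Products by $C$ and $C^\top$ correspond to $W_1=W_2=0$. A solve and its products thus amount to at most two such queries. It suffices to withstand $T=\lfloor N^{1/4}/5\rfloor$ queries.

Let $\mathcal X$ and $\mathcal Y$ be the spans of the answers $x$ and $y$ so far. Adding $ab^\top$ to $A$ preserves all past answers whenever $a\perp\mathcal Y$ and $b\perp\mathcal X$.

**Invariant.** We maintain a matrix $A$, a pool $\mathcal I$ of rows all equal to some $r^\top$, and a pool $\mathcal J$ of columns all equal to some $c$. We also maintain $e\perp\mathcal Y$, constant on $\mathcal I$, and $f\perp\mathcal X$, constant on $\mathcal J$. One of $e,f$ is zero, and

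$$c+e\geqslant(1+h)\mathbf 1,\qquad r+f\leqslant(1-h)\mathbf 1.\tag{16}$$

On their respective pools, $c+e\leqslant3/2$ and $r+f\geqslant1/2$. Initially the pools are full, $A=\frac32\mathbf 1\mathbf 1^\top$, $e=0$, $f=-\mathbf 1$ and $h=1/2$. We will keep $h\geqslant1/4$.

**Answering a query.** Suppose $e=0$. The other case is symmetric: exchange $x$ and $y$, replace $A$ by $-A^\top$, and replace the reference level $1$ by $-1$. The pool value of $f$ is $-\phi$, with $0<\phi\leqslant1$.

We update $A$ to $A+\ell f^\top$, for a vector $\ell$ chosen below. Put $S=(I+W_2AW_1A^\top)^{-1}$ and $\Lambda=SW_2$. The matrix $\Lambda$ is symmetric positive semidefinite. Whatever $\ell$ is, elimination in (15) shows that the new answer satisfies

$$y\in\operatorname{span}\{y^{(1)},y^{(2)},\Lambda\ell\},\qquad y^{(1)}=S(y_0-W_2Ax_0),\quad y^{(2)}=\Lambda AW_1f.$$

Consider the polytope of vectors $o\geqslant0$ supported on $\mathcal I$ for which $\mathbf 1_{\mathcal I}-o$ is orthogonal to $\mathcal Y$, $y^{(1)}$, $y^{(2)}$ and $\mathbf 1$. It contains $\mathbf 1_{\mathcal I}$, and each vertex has at most $T+2$ nonzero entries. Let $\mathcal V$ be the set of vectors $\mathbf 1_{\mathcal I}-o$ obtained from its vertices. Then $0\in\operatorname{conv}\mathcal V$.

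Choose $\hat\ell\in\mathcal V$ of largest seminorm $V=\|\hat\ell\|_\Lambda$. Let $K=(17T)^2$. The mean of $K$ independent draws from a mean-zero distribution on $\mathcal V$ has expected squared seminorm at most $V^2/K$. Write this mean as $\bar\ell$, put $\gamma=K^{-1/2}$, and set $\ell=(1-\gamma)\bar\ell+\gamma\hat\ell$. Then

$$\mathbb E\|\ell\|_\Lambda^2\leqslant2\gamma^2V^2,\qquad\mathbb E\,\hat\ell^\top\Lambda\ell=\gamma V^2.$$

Fix an outcome with $\|\ell\|_\Lambda^2\leqslant2\gamma\,\hat\ell^\top\Lambda\ell$. There is then a $\zeta\in[0,2\gamma]$ such that $e'=\phi\ell-\zeta\hat\ell$ is orthogonal to $\Lambda\ell$. Consequently, $e'$ is orthogonal to $\mathcal Y$ and to the new answer $y$.

Remove from $\mathcal I$ the supports of the at most $K+1$ vertices used. On the remaining pool, $\ell=\hat\ell=1$. The new common row is $r+f$, and the new common column is $c'=c-\phi\ell$. Take $f'=0$. Since $\hat\ell\leqslant\mathbf 1$ and

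$$c'+e'=c-\zeta\hat\ell,$$

the invariant holds with $h$ reduced by $\zeta\leqslant2/(17T)$. After $T$ queries, $h\geqslant1/4$. Each pool has lost at most $T(K+1)(T+2)\leqslant N/2$ indices, for large $N$.

**Completing the instance.** By symmetry, again assume $e=0$. The projector $\Pi$ onto $\mathcal Y$ has at most $25T$ diagonal entries exceeding $1/25$. For any other $j\in\mathcal I$, let $a$ be the $j$-th column of $I-\Pi$, divided by $1-\Pi_{jj}$. Then $a\perp\mathcal Y$, $a_j=1$, and all other entries have magnitude at most $1/4$. Choose $i\in\mathcal J$ and $b\perp\mathcal X$ in the same way.

Let $\lambda=1-(r+f)_i\in[1/4,1/2]$ and

$$A^\star=A+a(f+\lambda b)^\top.$$

This matrix is consistent with every answer. Its row $j$ is $(r+f+\lambda b)^\top$. Its column $i$ is $c-(c_j-1)a$, where $c_j-1\in[1/4,1/2]$. By (16), $A^\star_{ji}=1$, the other entries of row $j$ are at most $7/8$, and the other entries of column $i$ are at least $9/8$.

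Substitution in (LCP) shows that the solution has exactly two nonzero entries:

$$x_i=\frac{1-\theta}{1+\theta^2}>\frac89,\qquad y_j=\frac{1+\theta}{1+\theta^2}\in\left(1,\frac87\right).$$

Throughout the construction, $\|\ell\|_\infty\leqslant N$ and $\|e\|_\infty,\|f\|_\infty\leqslant2N$. The entries of $A^\star$ are thus $O(TN^2)$, so $\|A^\star\|\leqslant N^4$ for large $N$.

Finally, the pools allow two disjoint choices of $(i,j)$. They produce the same answers, hence the same output, but their solutions are more than distance $1$ apart. The output is more than $1/2$ from one of them. □
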